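# An Unpaired Even Filter for Shapley Values

Claude

*Autonomous unpublished manuscript*

## Abstract

Leading Shapley value estimators evaluate each sampled coalition together with its complement. Pairing removes the even component of the value function, but it doubles the variance caused by the odd component. We ask whether every method that removes even interactions must pay this factor of two. For pairwise interactions, it need not. We construct SpliceSHAP, an unbiased estimator that cancels them exactly and, with $m\gg d\log d$ evaluations for $d$ players, asymptotically halves the best error guarantee of any paired estimator. For interactions up to order four, the answer changes at $m\asymp d^2$. Below this budget every estimator, even an adaptive and nonlinear one, pays the factor of two. Above it, SpliceSHAP removes the factor. All these constants are optimal.

## 1 Introduction

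The Shapley value attributes the output of a value function $f:2^{[d]}\to\mathbb R$ to its $d$ players:

$$\phi_i(f)=\frac1d\sum_{S\subseteq[d]\setminus\{i\}}\binom{d-1}{|S|}^{-1}\big[f(S\cup\{i\})-f(S)\big].$$

When $f$ is a black box, the vector $\phi(f)$ must be estimated from a budget of $m$ evaluations.

Write $f_{\rm odd}(S)=\frac12(f(S)-f(S^c))$ and $f_{\rm even}=f-f_{\rm odd}$. The Fourier function $\chi_T(S)=(-1)^{|S\cap T|}$ is odd or even according to the parity of its *order* $|T|$.

### 1.1 Paired Estimators

Fumagalli et al. (2026a) explain paired sampling (Covert & Lee, 2021) through the identity $\phi(f)=\phi(f_{\rm odd})$: evaluating both $S$ and $S^c$ filters out every even interaction without fitting it. Their OddSHAP estimator therefore fits odd terms only. Rundel et al. (2026) extend this principle to adaptive sampling.

The filter has a cost, which Fumagalli et al. (2026a) list as a limitation: $m$ evaluations give only $m/2$ observations. Li et al. (2026) characterize when pairs beat independent samples, and Liu et al. (2026) analyze both schemes with surrogate adjustments. The standard way to remove even interactions of order at most $k$ from independent samples is to fit all $\Theta(d^k)$ of them, as in PolySHAP (Fumagalli et al., 2026b).

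Another line of work builds rules that are exact on low-order games (Hu & Wang, 2023; Zhou et al., 2025). Uribarri & Matakos (2026) show that exactness at even order $k$ takes $\Theta(d^{k/2})$ evaluations. These results do not determine how much error a filter must add on the rest of the game.

### 1.2 Our Work

We ask: **can even interactions be filtered out without giving up half of the budget?**

We define the *price* of a filter as its optimal worst-case mean squared error, relative to the unfiltered and unfitted residual. It is normalized so that independent sampling of that residual has price 1.

| Even orders removed | $d\log d\ll m\ll d^2$ | $m\gg d^2$ | Best paired estimator |
|---|---|---|---|
| $\le2$ | **1** | **1** | 2 |
| $\le4$ | **2** | **1** | 2 |
| $\le k$, for $k\ge6$ | **2** | **2** if $m\ll d^{k/2}$; **1** if $m\gg d^{k-1}$ | 2 |

*Table 1. Limiting price as $d\to\infty$, for polynomial budgets and a linear surrogate.*

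We make three contributions:

1. **A Filter without the Factor of Two.** We construct a nonnegative sampling design that cancels even interactions up to order $k$ exactly, with the variance bound of independent sampling on every function.
2. **The SpliceSHAP Estimator.** Combined with an odd surrogate, the design attains price 1. The required budget is nearly linear for $k=2$ and quadratic for $k=4$, whereas fitting the even terms takes order $d^2$ and $d^4$.
3. **Optimality of Pairing at Smaller Budgets.** When $m\ll d^{k/2}$, no estimator has a lower asymptotic price than pairing.

## 2 Prior Work on Regression-Adjusted Sampling

For $|S|=\ell$, define

$$a(S)=\mathbf 1_S-\frac{\ell}{d}\mathbf 1,\qquad w(S)=\frac{d}{\ell(d-\ell)\binom d\ell},$$

with $w(\emptyset)=w([d])=0$. Up to scaling, $\|r\|_w^2=\sum_Sw(S)r(S)^2$ is the objective of KernelSHAP and OddSHAP. Comparing coefficients gives the formula behind unbiased KernelSHAP (Covert & Lee, 2021):

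$$\phi(f)=\frac{f([d])-f(\emptyset)}d\mathbf 1+\Phi(f),\qquad \Phi(f)=\sum_Sw(S)a(S)f(S).\tag{1}$$

The coordinates of $a$ are linear combinations of the $\chi_{\{i\}}$ and vanish at $\emptyset$ and $[d]$. Each size $0<\ell<d$ contributes 1 to $\sum_S w\|a\|^2$. By symmetry, $\sum_Sw\,aa^\top$ is the projection $P$ onto $\mathbf 1^\perp$.

Sampling $S$ proportionally to $w\|a\|^2$ is leverage score sampling (Musco & Witter, 2025). One such sample estimates $\Phi(r)$ with second moment $(d-1)\|r\|_w^2$. We also need the paired version, which follows by direct substitution.

**Observation 2.1 (One Pair).** *Let $0\le w'\le w$ be invariant under complements, and put $L=\sum_Sw'\|a\|^2$. Draw $S$ with probability $w'\|a\|^2/L$, and give both $S$ and $S^c$ weight $L/(2\|a\|^2)$. The resulting estimate $La\,r_{\rm odd}/\|a\|^2$ has mean $\sum_Sw'ar$ and second moment $L\sum_Sw'r_{\rm odd}^2$.*

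With $w'=w$, a budget of $m$ thus gives mean squared error at most $2(d-1)\|r_{\rm odd}\|_w^2/m$.

As in RegressionMSR (Witter et al., 2025), we fit a surrogate and sample its residual. For the fit we use the following result.

**Theorem 2.2 (Active Regression; Dereziński et al., 2022).** *For every $n$-dimensional function space on a finite weighted set and every $\varepsilon>0$, there is a random design of $O(n\log n+n/\varepsilon)$ points with the following property. From the values of any target at these points, one obtains a fit whose expected squared error is at most $1+\varepsilon$ times the best in the space.*

## 3 The Price of Even Interactions

Let $\mathcal T$ be a fixed family of odd-sized sets containing all singletons, and let $\mathcal O$ be the span of its Fourier functions. For even $k$, let $\mathcal E_k$ be the span of the even Fourier functions of order at most $k$. Define

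$$\Delta_{\rm odd}=\min_{g\in\mathcal O}\|f_{\rm odd}-g\|_w^2,\qquad \Delta_{\rm even}=\min_{e\in\mathcal E_k}\|f_{\rm even}-e\|_w^2.$$

Their sum $\Delta_k(f)$ is the squared distance from $f$ to $\mathcal O+\mathcal E_k$.

The **price** $\rho_k$ is the infimum of all $\rho$ for which some estimator with at most $m$ evaluations satisfies

$$\mathbb E\|\hat\phi-\phi(f)\|^2\le\rho\,\frac{d-1}m\,\Delta_k(f)\qquad\text{for every }f.\tag{2}$$

Estimators may be randomized, adaptive, biased and nonlinear. We write $\rho_k^{\rm pair}$ for the price when the evaluated coalitions must be closed under complements. Put $\nu_2=1$, $\nu_4=2$, and $\nu_k=k-1$ for $k\ge6$.

**Theorem 3.1 (Price of an Even Filter).** *Fix an even $k\ge2$. Let $d\to\infty$ with $m\le d^{O(1)}$ and $|\mathcal T|\log d=o(m)$. Then:*

1. *$\rho_k^{\rm pair}\to2$.*
2. *If $m/d^{k/2}\to0$, then $\rho_k\to2$.*
3. *If $m/d^{\nu_k}\to\infty$, then $\rho_k\to1$.*

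All proofs are in the appendices.

### 3.1 When Pairing Is Optimal

**Theorem 3.2 (Lower Bounds).** *Fix an even $k\ge2$ and any $\mathcal T$ as above, and let $d\to\infty$. If $m\le d^{O(1)}$, then $\rho_k\ge1-o(1)$ and $\rho_k^{\rm pair}\ge2-o(1)$. If $m=o(d^{k/2})$, then $\rho_k\ge2-o(1)$.*

The proof associates a matrix of trace $d-1$ with the estimator and shows that the price is at least about $m$ divided by its rank. Pairing bounds this rank by $m/2$. Cancelling $\mathcal E_k$ forces the same bound, even if no two evaluated coalitions are complementary.

### 3.2 When Pairing Is Wasteful

**Theorem 3.3 (Spliced Sampling).** *For every even $k\ge2$ and $\varepsilon>0$ there is a $C$ with the following property. If $d\ge C$ and $m\ge Cd^{\nu_k}$, there are random weights $\hat w\ge0$, supported on at most $m$ coalitions, such that*

$$\sum_S\hat w(S)\chi_T(S)=0\quad\text{whenever }|T|\le k+1\text{ is odd}.\tag{3}$$

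*Moreover, for every $r$, the estimate $\hat\Phi(r)=\sum_S\hat w(S)a(S)r(S)$ is unbiased for $\Phi(r)$, and*

$$\mathbb E\|\hat\Phi(r)-\Phi(r)\|^2\le(1+\varepsilon)\frac{d-1}m\|r\|_w^2.\tag{4}$$

By (3), the linear terms are exactly orthogonal to $\mathcal E_k$ in the weighted sample, as they are under pairing. The bound (4) has no factor of two.

## 4 SpliceSHAP

> **Algorithm 1: SpliceSHAP**
>
> **Require:** value function $f$, odd support $\mathcal T$, even order $k$, budget $m$
>
> 1. Fit $g\in\mathcal O$ to $f_{\rm odd}$ on a small paired sample, using Theorem 2.2.
> 2. Independently draw $\hat w$ from Theorem 3.3 with the remaining budget, reserving two evaluations for $\emptyset$ and $[d]$.
> 3. **Return** $\hat\phi=\frac{f([d])-f(\emptyset)}d\mathbf 1+\Phi(g)+\hat\Phi(f-g)$.

**Corollary 4.1 (Error of SpliceSHAP).** *SpliceSHAP is unbiased and nonadaptive, and it satisfies the efficiency axiom. For each $\varepsilon>0$ there is a $C=C(k,\varepsilon)$ such that, if $d\ge C$ and $m\ge C(d^{\nu_k}+|\mathcal T|\log|\mathcal T|)$, then*

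$$\mathbb E\|\hat\phi-\phi(f)\|^2\le(1+\varepsilon)\frac{d-1}m(\Delta_{\rm odd}+\Delta_{\rm even}).$$

For comparison, independent leverage-sampled pairs with the *best* surrogate in $\mathcal O$ have error exactly $2(d-1)\Delta_{\rm odd}/m$. Up to the factor $1+\varepsilon$, SpliceSHAP is better on every game with $\Delta_{\rm even}<\Delta_{\rm odd}$, and it halves the error on every game of order at most $k+1$.

**Splicing.** Fix a large prime $q$, and put $\gamma=q^{-1/2}$ and $N=q^{k+1}$. A *batch* consists of $2N$ coalitions, generated as follows.

1. Draw $p$ uniformly from $[\gamma,1-\gamma]$. For $b,\alpha\in\mathbb F_q$, draw independent thresholds $t_{b,\alpha}$ uniformly from $[p-q^{-2},p+q^{-2}]$.
2. Give each player $i$ an independent uniform block $b_i\in\mathbb F_q$ and independent uniform numbers $U_{i,\alpha}\in[0,1]$.
3. A word $\omega\in\mathbb F_q^q$ selects one of $q$ patterns in each block, giving
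$$S_\omega=\{i:U_{i,\omega_{b_i}}<t_{b_i,\omega_{b_i}}\}.$$
4. Draw independent uniform $\lambda_b\in\mathbb F_q^*$ and $z_b\in\mathbb F_q$. Let $\mathcal A$ consist of the $N$ words $(\lambda_bu(b)+z_b)_b$, where $u$ ranges over polynomials of degree at most $k$. Let $\mathcal A'$ be an independent copy.
5. Output $S_\omega$ for $\omega\in\mathcal A$ and $S_\omega^c$ for $\omega\in\mathcal A'$.

Within each block, every pattern is matched by its complement. Across blocks, the two halves are assembled independently. An interaction of order at most $k+1$ touches too few blocks to distinguish this from pairing.

**Coordinating Batches.** Coalitions in a batch share patterns, which inflates the variance of low-order terms. A second array, with one row per batch, suppresses these terms. Its size determines $\nu_k$. Appendix B gives the details.

## 5 Discussion

Discarding the entire even component is an asymptotically optimal way to remove fourth-order interactions at subquadratic budgets. At superquadratic budgets, or when only pairwise interactions need removing, it loses exactly a factor of two in the guarantee (2).

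**Limitations and Future Directions.** The results are asymptotic and count evaluations only. The constant in Theorem 3.3 is enormous, and we report no experiments. We also treat $\mathcal T$ as fixed, so screening interactions on the same sample is not covered. For $k\ge6$, we do not determine the price between budgets $d^{k/2}$ and $d^{k-1}$. A version of Lemma B.3 with $O(d^{k/2})$ rows would close this gap.

## A Delayed Proofs

### Proof of Theorem 3.2

We combine three classical ideas: the Gaussian reduction to linear estimators (Traub et al., 1988), the trace–rank argument of Welch (1974), and the dimension count for resolution IV designs (Webb, 1968; Margolin, 1969).

Fix an integer $t\ge1$ with $m=o(d^t)$, and suppose an estimator satisfies (2). Put $y=a/\|a\|$, with $y=0$ where $a=0$.

**Reduction to a linear rule.** Consider the random game

$$f=\tau(\langle\theta,a\rangle+e)+r,\qquad r(S)=\|a(S)\|\,\langle G,y(S)^{\otimes(2t-1)}\rangle.$$

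The entries of $\theta\in\mathbb R^d$, the Fourier coefficients of $e\in\mathcal E_k$, and the entries of the tensor $G$ are independent standard Gaussians. Then $\mathbb E\Delta_k(f)\le\mathbb E\|r\|_w^2=d-1$, so the estimator has average error at most $\rho(d-1)^2/m$.

Fix the estimator's internal randomness. Given its transcript, the law of $f$ is the Gaussian conditional law given the values at the evaluated coalitions $S_j$. The conditional covariance depends only on these coalitions, and the conditional mean is linear in the values. Hence some admissible set of coalitions and some linear rule $\sum_j\lambda_jf(S_j)$, with $\lambda_j\in\mathbb R^d$, has average error at most $\rho(d-1)^2/m$.

Write $a_j=a(S_j)$ and $y_j=y(S_j)$. By (1), the average error of this rule is

$$\tau^2\Big(\Big\|\sum_j\lambda_ja_j^\top-P\Big\|_F^2+\sum_{|T|\le k\text{ even}}\Big\|\sum_j\lambda_j\chi_T(S_j)\Big\|^2\Big)+\|M-M^*\|_F^2,$$

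where

$$M=\sum_j\|a_j\|(\lambda_j\otimes y_j^{\otimes(t-1)})(y_j^{\otimes t})^\top,\qquad M^*=\sum_Sw\|a\|^2\,y^{\otimes t}(y^{\otimes t})^\top.$$

Let $\tau\to\infty$ along a sequence on which the set of coalitions is constant. The quantities inside the norms remain bounded and jointly lie in a fixed affine subspace, which is closed. Passing to a limit point gives vectors $\lambda_j$ with

$$\sum_j\lambda_ja_j^\top=P,\qquad\sum_j\lambda_je(S_j)=0\ \ \forall e\in\mathcal E_k,\qquad\|M-M^*\|_F^2\le\rho\frac{(d-1)^2}m.\tag{5}$$

**Rank controls the price.** By (5), $\operatorname{tr}M=\sum_j\langle\lambda_j,a_j\rangle=d-1$. Let $\Pi$ be the orthogonal projection onto the column space of $M$. Then

$$d-1-\operatorname{tr}(\Pi M^*)=\operatorname{tr}\big(\Pi(M-M^*)\big)\le\sqrt{\operatorname{rank}M}\,\|M-M^*\|_F.$$

Write $M^*=\sum_{\ell=1}^{d-1}M_\ell$ according to coalition size. Each $M_\ell$ is positive semidefinite with trace 1. For independent uniform $\ell$-sets $S,S'$,

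$$\|M_\ell\|_F^2=\mathbb E\left(\frac{|S\cap S'|-\ell^2/d}{\ell(d-\ell)/d}\right)^{2t}.$$

If $\eta d\le\ell\le(1-\eta)d$, Hoeffding's inequality for sampling without replacement bounds this by $O_{t,\eta}(d^{-t})$. Since $\operatorname{rank}M\le m$,

$$\operatorname{tr}(\Pi M^*)\le2\eta d+d\cdot O_{t,\eta}\big(\sqrt{m/d^t}\big).$$

As $\eta>0$ is arbitrary, this trace is $o(d)$. Consequently,

$$\rho\ge(1-o(1))\frac m{\operatorname{rank}M}.\tag{6}$$

**Bounding the rank.** Let $U$ have rows $\lambda_j\otimes a_j^{\otimes(t-1)}$, and let $V$ have rows $a_j^{\otimes t}$. Since $M=U^\top D_0V$ for a diagonal matrix $D_0$, its rank is at most $\min(\operatorname{rank}U,\operatorname{rank}V)$.

For polynomial $m$, take $t$ large enough that $m=o(d^t)$. We always have $\operatorname{rank}V\le m$. For a paired estimator, complementary rows of $V$ agree up to sign, so $\operatorname{rank}V\le m/2$. With (6), this proves the first two claims.

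If $m=o(d^{k/2})$, take $t=k/2$ and $D=\operatorname{diag}(\chi_{\{1\}}(S_j))$. The product of $\chi_{\{1\}}$ with any $k-1$ coordinates of $a$ lies in $\mathcal E_k$. Thus (5) gives $U^\top DV=0$. Since $D$ is invertible, $\operatorname{rank}U+\operatorname{rank}V\le m$. Therefore $\operatorname{rank}M\le m/2$, and (6) proves the last claim. ∎

### Proof of Corollary 4.1

Condition on $g$. Unbiasedness follows from Theorem 3.3, and efficiency from $a\perp\mathbf 1$. Neither sampling stage depends on $f$.

For $e\in\mathcal E_k$, the coordinates of $ae$ are odd and have order at most $k+1$. Hence $\hat\Phi(e)=\Phi(e)=0$, and

$$\hat\phi-\phi(f)=(\hat\Phi-\Phi)(f-g-e).$$

Take $e$ closest to $f_{\rm even}$. By orthogonality and Theorem 2.2,

$$\mathbb E\|f-g-e\|_w^2\le(1+\varepsilon)\Delta_{\rm odd}+\Delta_{\rm even}.$$

For large $C$, the fit uses at most an $\varepsilon$ fraction of the budget. Apply (4) and rescale $\varepsilon$. ∎

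### Proof of Theorem 3.1

Theorem 3.2 gives all the lower bounds. Since $\log|\mathcal T|=O(\log d)$, Corollary 4.1 gives the upper bound in part 3. For parts 1 and 2, run Algorithm 1 with the independent pairs of Observation 2.1 in place of spliced sampling. This estimator is paired and has error at most $(2+o(1))(d-1)\Delta_{\rm odd}/m$. ∎

## B Sampling in SpliceSHAP

This appendix proves Theorem 3.3. Implicit constants depend only on $k$ unless indicated otherwise, and $q$ is a sufficiently large prime. Write $\sigma_s^2=s(1-s)$. Let $\mu_s$ include each player independently with probability $s$, and let $\mathbb E_s$ denote expectation under $\mu_s$.

Randomized arrays, gain coefficients and blockwise recombination come from Owen (1992, 1997, 1998). The array in a batch is that of Bush (1952). Alon's (1994) pseudorandom triangle-free graphs suggested that odd moments could vanish in an almost independent sample.

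### B.1 Random Linear Arrays

Let $c_1,\dots,c_n$ be random vectors in a vector space of size $R$ over a prime field $F$. Let $z_1,\dots,z_n\in F$ be uniform and independent of everything else. The associated *array* has one row $(u(c_i)+z_i)_i$ for each of the $R$ linear forms $u$. Its *gains* are

$$G_j=\max_{|v|=j}R\cdot\Pr\Big[\sum_iv_ic_i=0\Big],\qquad j\ge1,$$

where $|v|$ counts the nonzero entries of $v\in F^n$.

**Lemma B.1 (Array Variance).** *The row average of $H:F^n\to\mathbb R$ is unbiased for the uniform mean of $H$. Its variance is at most $R^{-1}\sum_{v\ne0}G_{|v|}|\hat H(v)|^2$.*

*Proof.* Let $\zeta$ be a nontrivial additive character of $F$. The row average equals $\sum_v\hat H(v)\zeta(v\cdot z)\mathbb 1[\sum_iv_ic_i=0]$. The functions $\zeta(v\cdot z)$ are orthonormal in $z$. ∎

Taking direct sums of the vectors of two independent arrays multiplies their sizes and their gain bounds.

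The array $\mathcal A$ in a batch has $c_b=\lambda_b(1,b,\dots,b^k)$. Any $k+1$ of these vectors are independent, so $G_j=0$ for $j\le k+1$. In a longer relation, any $k+1$ of the multipliers $\lambda_b$ are determined by the others. Thus $G_j\le(q/(q-1))^{k+1}$ for all $j$.

### B.2 One Batch

For a scalar set function $h$, define

$$Y(h)=\frac1{2N\sigma_p^2}\Big(\sum_{\omega\in\mathcal A}h(S_\omega)+\sum_{\omega\in\mathcal A'}h(S_\omega^c)\Big).$$

If $|T|\le k+1$, then $\chi_T(S_\omega)$ depends on at most $k+1$ letters of $\omega$, and both arrays average it exactly. Therefore, for all thresholds and player data,

$$Y(\chi_T)=0\quad\text{whenever }|T|\le k+1\text{ is odd}.\tag{7}$$

Let $\xi=(p,(t_{b,\alpha}))$ and $X_i=(b_i,(U_{i,\alpha}))$. Given $\xi$ and $\omega$, the coalition $S_\omega$ has law $\mu_{s_\omega}$, where $s_\omega=q^{-1}\sum_bt_{b,\omega_b}$. The offset $s_\omega-p$ is symmetric, independent of $p$, and at most $q^{-2}$ in magnitude. Hence $s_\omega$ lies in $J=[\gamma/2,1-\gamma/2]$, has density at most $1/(1-2\gamma)$, and satisfies $\sigma_{s_\omega}^2=(1+O(\gamma))\sigma_p^2$. For every function $\varphi\ge0$, it follows that

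$$\mathbb E[\sigma_p^{-4}\varphi(s_\omega)]\le(1+O(\gamma))\int_J\sigma_s^{-4}\varphi(s)\,ds.\tag{8}$$

Define $Z(h)=\int_J\sigma_s^{-4}\,\mathbb E_s[h^2]\,ds$, which is invariant under complementing the argument of $h$. With $\omega$ uniform, put

$$\bar Y=\mathbb E[Y(h)\mid\xi,X]=\sigma_p^{-2}\,\mathbb E_\omega h_{\rm even}(S_\omega).$$

Lemma B.1, the independence of $\mathcal A$ and $\mathcal A'$, and (8) give

$$\mathbb E(Y(h)-\bar Y)^2\le(1+O(\gamma))\frac{Z(h)}{2N}.\tag{9}$$

This is the variance bound we want for $2N$ samples. It remains to control $\bar Y$.

Expand $h_{\rm even}$ in the orthonormal Fourier basis of $\mu_s$:

$$h_{\rm even}(S)=\sum_TH_T(s)\prod_{i\in T}\frac{\mathbb 1[i\in S]-s}{\sigma_s}.$$

In $\mathcal H=L^2(J,\sigma_s^{-4}ds)$, Parseval's identity gives $\sum_T\|H_T\|^2=Z(h_{\rm even})\le Z(h)$.

Let $\psi_\omega(X_i)=(\mathbb 1[i\in S_\omega]-s_\omega)/\sigma_{s_\omega}$. Define operators $L_j:\mathcal H\to L^2(\xi,X_1,\dots,X_j)$ by

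$$L_jH=\sigma_p^{-2}\,\mathbb E_\omega\Big[H(s_\omega)\prod_{i=1}^j\psi_\omega(X_i)\Big].$$

These operators do not depend on $d$. We have $\bar Y=\sum_T\bar Y_T$, where $\bar Y_T=(L_{|T|}H_T)(\xi,X_T)$. Each $\bar Y_T$ has mean zero in every $X_i$ with $i\in T$, so the summands are orthogonal.

Encode each of $\xi,X_1,\dots,X_d$ as a measurable function of its own uniform variable on $[0,1]$, using the same encoding for all players. Divide $[0,1]$ into $Q$ equal cells. Let $E_Q$ be conditional expectation given the cells of these variables.

**Lemma B.2 (Discretizing a Batch).** *We have $\|L_j\|^2\le2$ for all $j$, and $\|L_j\|^2=O(q^{-k-2})$ for $j\ge k+2$. If $Q$ is sufficiently large in terms of $q$ and $k$, then $\|(I-E_Q)L_j\|^2=O(q^{-k-2})$ for all $j\ge0$.*

*Proof.* For independent uniform words $\omega,\omega'$, put $\beta=\mathbb E_{X_1}[\psi_\omega(X_1)\psi_{\omega'}(X_1)]$. Then $|\beta|\le1$, and

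$$\|L_jH\|^2=\mathbb E\big[\sigma_p^{-4}\beta^jH(s_\omega)H(s_{\omega'})\big].\tag{10}$$

The first claim follows from (8) and $2|HH'|\le H^2+H'^2$.

Let $A$ be the fraction of letters on which $\omega$ and $\omega'$ agree. The two membership indicators have covariance $A\sigma_p^2+O(q^{-2})$, so $|\beta|=O(A+1/q)$. The variable $qA$ is $\operatorname{Bin}(q,1/q)$, so its $(k+2)$-th moment is $O(1)$. It is independent of $(\xi,\omega)$, and also of $(\xi,\omega')$. For $j\ge k+2$, inserting $|\beta|^j\le|\beta|^{k+2}$ into (10) gives the second claim. It also gives the third claim for these $j$.

Now let $j\le k+1$. The event $\omega=\omega'$ contributes at most $2q^{-q}\|H\|^2$ to (10). For $\omega\ne\omega'$, the difference $s_\omega-s_{\omega'}$ is a function of the offsets $t_{b,\alpha}-p$ and has bounded density. Given these offsets, $s_\omega$ has bounded density. Thus $(s_\omega,s_{\omega'})$ has bounded joint density.

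The rest of (10) is therefore a quadratic form with a bounded kernel on $J^2$, and such a form is compact. So there is a finite-dimensional subspace $\mathcal S\subset\mathcal H$ with $\|L_jH\|^2\le3q^{-q}\|H\|^2$ for all $H\perp\mathcal S$. As $Q\to\infty$, we have $E_Q\to I$ strongly, and hence in operator norm on $L_j\mathcal S$. For large $Q$, this gives $\|(I-E_Q)L_j\|^2\le4q^{-q}\le q^{-k-2}$. ∎

### B.3 The Outer Array

**Lemma B.3 (Suppressing Low Orders).** *For every prime $Q>k+1$ and all $d$ sufficiently large in terms of $k$ and $Q$, there is an array over $\mathbb F_Q$ with $d$ columns and $R=O_{k,Q}(d^{\nu_k})$ rows such that*

$$G_j=O(\exp(-Q))\ \text{ for }j\le k+1,\qquad G_j=O(1)\ \text{ for all }j.$$

*Proof.* We take the direct sum of two independent arrays.

**First array.** Let the $c_i$ be independent and uniform in $(\mathbb F_Q^*)^{n_0}$, where $n_0=(Q-1)^{k+1}$. A nontrivial additive character has mean $-1/(Q-1)$ on $\mathbb F_Q^*$. Fourier inversion gives

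$$G_j=\big(1+(-1)^j(Q-1)^{1-j}\big)^{n_0}.$$

Since $k+1$ is odd, $G_{k+1}\le\exp(-(Q-1))$. Also $G_j\le\exp(1)$ for $j\ge k+2$. When $k=4$, we have $G_4\le\exp((Q-1)^2)$.

**Second array, $k\ne4$.** Let $K/\mathbb F_Q$ be the smallest extension of size $D\ge2d$. Draw distinct uniform $x_i\in K$ and independent uniform $\lambda_i\in\mathbb F_Q^*$. Put

$$c_i=\lambda_i(1,x_i,\dots,x_i^{k-1})\in\mathbb F_Q\times K^{k-1}.$$

By the Vandermonde determinant, $G_j=0$ for $j\le k$.

For a longer relation, the first coordinate vanishes with probability at most $1/(Q-1)$. Condition on all $\lambda_i$, and on all $x_i$ except $k-1$ that occur in the relation. The remaining equations have degrees $1,\dots,k-1$, and their Jacobian is nonsingular at distinct points. By Bézout's theorem there are at most $(k-1)!$ such solutions, each of probability at most $(2/D)^{k-1}$. Hence $G_j=O(1)$.

**Second array, $k=4$.** Put $n=(Q-1)^4$. Let $K/\mathbb F_Q$ have odd degree at least $n$ and size $D$. Fix a basis, and let $W\subset K$ consist of the points whose first $n$ coordinates are nonzero. Take the smallest such $K$ with $|W|=D(1-1/Q)^n\ge2d$. Draw distinct uniform $x_i\in W$ and independent uniform $\lambda_i\in\mathbb F_Q^*$, and put

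$$c_i=\lambda_i(1,x_i,x_i^2)\in\mathbb F_Q\times K^2.$$

There are $QD^2=O_Q(d^2)$ rows, and $G_j=0$ for $j\le3$. In any relation we may absorb the coefficients $v_i$ into the $\lambda_i$.

*Relations of length four.* The four points must lie on an $\mathbb F_Q$-line, a phenomenon used by Yekhanin & Dumer (2004). To see this, write $x_i=x_1+\tau_i(x_2-x_1)$. The relation gives

$$\lambda_2+\lambda_3\tau_3+\lambda_4\tau_4=0,\qquad\lambda_2+\lambda_3\tau_3^2+\lambda_4\tau_4^2=0.$$

Eliminating $\tau_4$ yields $\lambda_4(\lambda_2+\lambda_3\tau_3^2)+(\lambda_2+\lambda_3\tau_3)^2=0$. This polynomial in $\tau_3$ has degree at most two and nonzero linear coefficient $2\lambda_2\lambda_3$. Since $K$ has odd degree, $\tau_3\in\mathbb F_Q$, and then $\tau_4\in\mathbb F_Q$.

Exactly $(Q-1)(Q-3)$ affine functions on $\mathbb F_Q$ are nonzero at four given distinct points. Thus each of the at most $Q^2$ choices of $(\tau_3,\tau_4)$ gives at most $D^2((Q-1)(Q-3)/Q^2)^n$ quadruples in $W$. Each quadruple has probability at most $(2/|W|)^4$. Its multipliers give a relation with probability at most $(Q-1)^{-3}$. Therefore

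$$G_4\le16\Big(\frac Q{Q-1}\Big)^3\Big(\frac{Q^2(Q-3)}{(Q-1)^3}\Big)^n=O\big(\exp(-3(Q-1)^2)\big),$$

because $Q^2(Q-3)/(Q-1)^3\le1-3/(Q-1)^2$.

*Relations of length at least five.* Condition on all but five of the vectors in the relation. The law of these five is at most $2^5$ times that of five independent copies of $c_1$. By Fourier inversion,

$$G_j\le32\sum_u|\mathbb E\,\zeta(u(c_1))|^5.$$

Suppose $u$ involves the quadratic coordinate. Expand the indicator of $W$ into $Q^n$ additive characters, with coefficients of modulus at most 1. Each resulting Gauss sum has modulus $\sqrt D$, so the expectation is $O_Q(D^{-1/2})$. Together, these forms contribute $O_Q(D^{-1/2})$, which is at most 1 for large $d$.

Any other form has expectation zero unless it involves only the constant coordinate and the first $n$ coordinates of $x_1$. If it involves exactly $\ell$ of these, the expectation has modulus $(Q-1)^{-\ell}$. These forms contribute $(1+(Q-1)^{-4})^{n+1}=O(1)$. Hence $G_j=O(1)$.

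In both cases, multiplying the gain bounds of the two arrays proves the lemma. ∎

### B.4 One Round

Fix a prime $Q\ge q$ large enough for Lemma B.2. For each of the $Q$ cells of $\xi$, draw an independent array from Lemma B.3. For each row, generate one batch: draw $\xi$ uniformly from that cell, and draw $X_i$ uniformly from the cell named by the row's $i$-th entry. All further randomness is independent.

We call these $QR$ batches a *round*. A round uses $m_0=2NQR=O_{k,q}(d^{\nu_k})$ coalitions. Let $\tilde Y(h)$ be the average of $Y(h)$ over the round.

**Lemma B.4 (Variance of a Round).** *We have $\mathbb E\tilde Y(h)=\mathbb EY(h)$ and*

$$\operatorname{Var}\tilde Y(h)\le(1+O(\gamma))\,Z(h)/m_0.$$

*Proof.* Each row is uniform, which gives the mean. Given the outer arrays, the batches are independent, with conditional means $E_Q\bar Y$. For a fixed cell of $\xi$, the function $E_Q\bar Y_T$ on $\mathbb F_Q^d$ has Fourier coefficients only at vectors with support $T$. The law of total variance and Lemma B.1 give

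$$QR\cdot\operatorname{Var}\tilde Y(h)\le\mathbb E(Y(h)-\bar Y)^2+\sum_T\|(I-E_Q)\bar Y_T\|^2+\sum_{T\ne\emptyset}G_{|T|}\|\bar Y_T\|^2.$$

The first term is bounded by (9). By Lemmas B.2 and B.3, the other two total

$$O\big(q^{-k-2}+\exp(-Q)\big)Z(h)=O(\gamma)Z(h)/N.\qquad∎$$

### B.5 Restoring the Shapley Weights

*Proof of Theorem 3.3.* For $0<|S|<d$, the beta integral gives $w(S)=\int_0^1\sigma_s^{-2}\mu_s(S)\,ds$.

**Variance.** We claim that, for $d\ge1+4/\gamma^2$,

$$\sum_iZ(a_ir)\le(1+O(\gamma))(d-1)\|r\|_w^2.\tag{11}$$

The coefficient of $r(S)^2$ on the left is $\|a(S)\|^2\int_J\sigma_s^{-4}\mu_s(S)\,ds$, which vanishes at $\emptyset$ and $[d]$. Let $0<\ell=|S|<d$. If $\min(\ell,d-\ell)\ge1/\gamma$, extending the integral to $[0,1]$ bounds the coefficient by

$$\frac{\ell(d-\ell)}d\cdot\frac{(d-1)(d-2)}{(\ell-1)(d-\ell-1)}\,w(S)\le\frac{(d-1)w(S)}{(1-\gamma)^2}.$$

Otherwise $\|a(S)\|^2\le1/\gamma$. Since $\sigma_s^{-2}\le4/\gamma$ on $J$, the coefficient is then at most $4\gamma^{-2}w(S)\le(d-1)w(S)$. This proves (11).

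**Mean.** The description of $s_\omega$ before (8) shows that

$$\mathbb EY(h)=\int_0^1\kappa(s)\sigma_s^{-2}\,\mathbb E_s[h]\,ds,$$

where $\kappa$ is supported in $J$ and symmetric about $1/2$. Moreover, $0\le\kappa\le1+O(\gamma)$ everywhere, and $\kappa\ge1-O(\gamma)$ on $[2\gamma,1-2\gamma]$.

Put $c=1/\max(1,\sup\kappa)$. For $0<|S|<d$, a round scaled by $c$ gives $S$ expected weight $w(S)-w'(S)$, where

$$w'(S)=\int_0^1(1-c\kappa(s))\sigma_s^{-2}\mu_s(S)\,ds.$$

Set $w'(\emptyset)=w'([d])=0$. Then $w'$ is invariant under complements, and $0\le w'\le w$. Since $\mathbb E_s\|a\|^2=(d-1)\sigma_s^2$,

$$\sum_Sw'\|a\|^2=(d-1)\int_0^1(1-c\kappa(s))\,ds=O(\gamma)(d-1).$$

**The design.** Put $n_2=\lceil\sqrt\gamma\,m\rceil$ and $n_1=\lfloor(m-2n_2)/m_0\rfloor$. Let $\hat w$ be $c$ times the average of $n_1$ independent rounds, plus the average of $n_2$ independent pairs drawn for $w'$ as in Observation 2.1.

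The weights are nonnegative, use at most $m$ coalitions, and make $\hat\Phi$ unbiased. Equation (3) holds for the rounds by (7), and for the pairs by symmetry.

If $m\ge m_0/\gamma$, then $n_1m_0\ge(1-O(\sqrt\gamma))m$. Lemma B.4, (11) and Observation 2.1 yield

$$\mathbb E\|\hat\Phi(r)-\Phi(r)\|^2\le(d-1)\|r\|_w^2\Big(\frac{1+O(\gamma)}{n_1m_0}+\frac{O(\gamma)}{n_2}\Big)\le(1+O(\sqrt\gamma))\frac{d-1}m\|r\|_w^2.$$

Choosing $q$ sufficiently large in terms of $k$ and $\varepsilon$ proves (4). ∎
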